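\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Beyond Fixed Motif Families: Optimal Concentration of the Full Rooted Motif Signature in Graphon Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rooted motif signatures describe a node of a graphon model through the densities of the subgraphs attached to it. Sogan and Rebafka showed that a fixed finite set of these densities is estimated at rate $\sqrt{\log n/n}$, uniformly over the $n$ nodes, with a constant that depends on the set. In this paper, we estimate the whole signature at once. For every graphon, with high probability, simultaneously for all nodes and all motifs, the error is at most an absolute constant times
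\[
\sqrt{z\,\bigl(1+kz\log(e/z)\bigr)\,\frac{\log n}{n}},
\]
where $k$ is the number of non-root vertices and $z$ is the larger of the true and empirical densities. The number of motifs does not enter the bound, and for rare motifs neither does their size. We prove matching minimax lower bounds and characterize when uniformly small relative error is possible. We also show that the minimax rate over all motifs with at most $k$ non-root vertices and root degree at most $d$ is $\min\{1,\sqrt{(k+d\log n)/n}\}$.
\end{abstract}

\section{Introduction}

Graphon models describe a network through unobserved node positions and a function that turns pairs of positions into edge probabilities \citep{LS06}. To compare nodes in such a model, one needs features that do not depend on how the latent space is parametrized. \citet{SR26} proposed the \emph{rooted motif signature}, which lists the densities of all subgraphs rooted at a latent position. Their statistical guarantee states that any fixed finite part of the signature is estimated from one graph on $n$ nodes at rate $\sqrt{\log n/n}$, uniformly over the nodes.

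Fixing the family in advance is a real restriction. The motifs needed to separate latent positions depend on the unknown graphon, and they can be arbitrarily large even in rank two. Moreover, large motifs tend to have small densities, about which a bound on the absolute error says little. The classical inequalities for subgraph densities treat one motif at a time \citep{H63,LS06,BCLSV08}. A union bound extends them to all motifs on $k$ vertices only when $k=o(n^{1/3})$. We know of no earlier result that determines how accurately the full signature can be estimated.

In this work, we prove a concentration inequality that holds for all nodes and all rooted motifs simultaneously, with an absolute constant and no assumption on the graphon. It gives uniform consistency in the optimal range $k=o(n/\log n)$. It also adapts to the density of each motif, and so yields a necessary and sufficient condition for the relative errors to vanish. We then show that the factor $\log n$ is paid only by the neighbours of the root, and we give a relative bound for densities that may be exponentially small. Finally, we prove minimax lower bounds using two-block models.

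The proofs take no union bound over motifs. We move the vertices of a motif gradually from the population to the observed graph. The error created by one vertex concerns only the size of a common neighbourhood, and there are polynomially many kinds of such errors. To add them up, we view the presence of a motif as a conjunction of constraints on pairs of vertices. This lets us adapt sensitivity bounds for Boolean formulas due to \citet{B97} and \citet{PPZ99}.

\section{Preliminaries}

\subsection{Graphons and rooted motifs}

Let $W:[0,1]^2\to[0,1]$ be symmetric and Borel measurable. The latent variables $U_1,\dots,U_n$ are independent and uniform on $[0,1]$. Given these variables, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $W(U_i,U_j)$. Only $A$ is observed.

A rooted motif $F$ is a finite simple graph, not necessarily connected, with a distinguished vertex $r$. We write $V$ for its set of non-root vertices and $k(F)=|V|$. The \emph{root degree} is the degree of $r$. For $1\le k=k(F)\le n-1$, the population and empirical rooted densities are
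\[
t_F(u)=\int_{[0,1]^V}\prod_{ab\in E(F)}W(u_a,u_b)\prod_{v\in V}du_v,
\qquad
\widehat t_i(F)=\frac1{(n-1)_k}\sum_{\psi}\prod_{ab\in E(F)}A_{\psi(a)\psi(b)}.
\]
Here $u_r=u$, and $\psi$ ranges over the $(n-1)_k$ injections of $V\cup\{r\}$ into $[n]$ with $\psi(r)=i$. The first formula defines $t_F$ for motifs of every size, and the signature is $\Phi_W(u)=(t_F(u))_F$. Its restriction to a family $\mathcal F$ is $\Phi_W^{\mathcal F}(u)$, with empirical version $\widehat\Phi_i^{\mathcal F}$.

Throughout, $n\ge2$, $\delta\in(0,1)$, and
\[
\eps=\frac{\log(n/\delta)}n,\qquad \ell(z)=\log(e/z),
\]
with $z\ell(z)=0$ at $z=0$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

\subsection{Known concentration bounds}

Our starting point is the following result.

\begin{theorem}[\citet{SR26}, Theorem 4.1]\label{thm:SR}
Let $\mathcal F$ be a fixed family of $K$ rooted motifs, each with at most $n$ vertices. There is a constant $C_{\mathcal F}$ such that, with probability at least $1-\delta$,
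\[
\max_{i}\bigl\|\widehat\Phi_i^{\mathcal F}-\Phi_W^{\mathcal F}(U_i)\bigr\|_2\le C_{\mathcal F}\sqrt{\frac{\log(nK/\delta)}n}.
\]
\end{theorem}

The dependence on the motif can be made explicit by standard tools. For one motif, bounded differences give an error of order $k/\sqrt n$ \citep{LS06,BCLSV08}. The blocking argument of \citet{H63} gives $\sqrt{k/n}$; see \citet{ARS26} for a recent bound containing this term. There are $2^{\Theta(k^2)}$ motifs with $k$ non-root vertices. Blocking, Bernstein's inequality and a union bound therefore give, for a motif of density $t$, a simultaneous error of order
\begin{equation}\label{eq:classical}
\sqrt{\frac{t\,k(k^2+\log n)}n}+\frac{k(k^2+\log n)}n.
\end{equation}
Relative deviation inequalities for empirical processes similarly involve the complexity of the class \citep{P26}. The cut distance controls all unrooted densities together, but its worst-case rate is only $1/\sqrt{\log n}$ \citep{KV19}.

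Finer results are available for one fixed motif. \citet{S90} and \citet{SW22} study the concentration of rooted counts in Erd\H{o}s--R\'enyi graphs, and \citet{M20} proves central limit theorems in graphon models.

\section{Identifiability and the size of motifs}

We first explain why unbounded motif families are needed. \citet[Section 5]{LS15} proved that two points of the pure representative of a graphon have the same rooted densities exactly when an automorphism maps one to the other. Thus the full signature determines the connectivity profile $W(u,\cdot)$ whenever this representative has no nontrivial automorphism.

Suppose that $W(u,v)=\sum_{j=1}^m\lambda_j\phi_j(u)\phi_j(v)$, with $\lambda_j\ne0$ and $\phi_1,\dots,\phi_m$ orthonormal, and put $\Theta=(\phi_1,\dots,\phi_m)$. \citet[Proposition 3.5]{SR26} recover $\Theta$ from $m$ rooted paths when the $\lambda_j$ are distinct and no $\phi_j$ is orthogonal to the constants. A short graph-algebra argument, in the spirit of \citet{LS15}, replaces these conditions by a necessary one.

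\begin{proposition}\label{prop:rank}
Let $W$ have rank $m$. Assume that, for $u,v$ in a Borel set of full measure, $\Phi_W(u)=\Phi_W(v)$ implies $W(u,\cdot)=W(v,\cdot)$ almost everywhere. Then there are motifs $F_1,\dots,F_m$ of root degree one and an invertible matrix $M$ such that $(t_{F_j}(u))_{j\le m}=M\Theta(u)$ for almost every $u$.
\end{proposition}

The size of these motifs cannot be bounded in terms of $m$. The following example is a rooted counterpart of a phenomenon described by \citet{DC26}. Let $N\ge3$ be odd, let $L_N$ be the Legendre polynomial of degree $N$, and let $\xi$ be the quantile function of the density $(2+L_N)/4$ on $[-1,1]$. The moments $\mu_j$ of this density vanish for odd $j<N$, while $\mu_N\neq0$. For the rank-two graphon $W(u,v)=(1+\xi(u)\xi(v))/2$,
\[
t_F(u)=2^{-|E(F)|}\sum_{E'\subseteq E(F)}\xi(u)^{\deg_{E'}(r)}\prod_{v\in V}\mu_{\deg_{E'}(v)}.
\]
If $k(F)<N$, every nonzero term has even degrees on $V$, and hence at $r$. Such motifs cannot detect the sign of $\xi(u)$. Now join the root by one edge to the common vertex of $(N-1)/2$ otherwise disjoint triangles. This motif has density $a+b\,\xi(u)$, with $b=2^{-|E(F)|}\mu_N\mu_2^{N-1}\ne0$, so it determines $u$.

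\section{Empirical signatures over all rooted motifs}

The following theorem is our main result.

\begin{theorem}[Concentration of the full signature]\label{thm:main}
For every graphon $W$, the following holds with probability at least $1-\delta$. For all $i\in[n]$ and all rooted motifs $F$ with $1\le k(F)\le n-1$,
\begin{equation}\label{eq:main}
\bigl|\widehat t_i(F)-t_F(U_i)\bigr|\le C\sqrt{\eps\,z\,\bigl(1+k(F)\,z\,\ell(z)\bigr)},
\qquad z=\max\{\widehat t_i(F),t_F(U_i)\}.
\end{equation}
\end{theorem}

Since $z\ell(z)\le1$, the error is at most $C\sqrt{k(F)\eps}$. Hence, on a single event,
\[
\max_i\bigl\|\widehat\Phi_i^{\mathcal F}-\Phi_W^{\mathcal F}(U_i)\bigr\|_2\le C\Bigl(\eps\sum_{F\in\mathcal F}k(F)\Bigr)^{1/2}
\]
for every family $\mathcal F$ of such motifs. This contains Theorem~\ref{thm:SR}, and it allows the family to be chosen after looking at the graph. When $k(F)z\ell(z)\le1$, the bound is $C\sqrt{\eps z}$ whatever the size of $F$. A rare motif is therefore estimated as accurately as a normalized degree of the same magnitude. In contrast, the first term of \eqref{eq:classical} grows like $k^{3/2}$.

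The dependence on $z$ gives a sharp condition for small relative error.

\begin{corollary}[Threshold for relative consistency]\label{cor:ratio}
Let $1\le k_n\le n-1$ and $0<z_n\le1/4$. If
\begin{equation}\label{eq:threshold}
\bigl(z_n^{-1}+k_n\,\ell(z_n)\bigr)\log n=o(n),
\end{equation}
then
\[
\max\Bigl\{\Bigl|\frac{\widehat t_i(F)}{t_F(U_i)}-1\Bigr| : i\in[n],\ 1\le k(F)\le k_n,\ t_F(U_i)\ge z_n\Bigr\}\longrightarrow0
\]
in probability, uniformly over all graphons. If \eqref{eq:threshold} fails, no estimator has this property.
\end{corollary}

For instance, one may take $k_n=\lfloor n^{0.99}\rfloor$ together with $z_n=n^{-0.99}$. The bound \eqref{eq:classical} would require $k_n^3=o(nz_n)$.

The motifs of Proposition~\ref{prop:rank} may be large, but their root degree is one. For such motifs most of the logarithmic cost can be removed. Let $\mathcal F_{k,d}$ be the family of all rooted motifs with $1\le k(F)\le k$ and root degree at most $d$.

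\begin{theorem}[Role of the root degree]\label{thm:root}
Let $1\le d\le k\le n-1$. For every graphon $W$, with probability at least $1-\delta$, for all $i\in[n]$ and all $F\in\mathcal F_{k,d}$,
\[
\bigl|\widehat t_i(F)-t_F(U_i)\bigr|\le C\sqrt{\eps\,z\,\bigl(1+d\,z\,\ell(z)\bigr)}+C\,z\,\ell(z)\sqrt{\frac{k\log(e/\delta)}n},
\]
with $z$ as in \eqref{eq:main}. In particular, uniformly in $W$, $k$ and $d$,
\begin{equation}\label{eq:rate}
\max_i\max_{F\in\mathcal F_{k,d}}\bigl|\widehat t_i(F)-t_F(U_i)\bigr|=O_{\PP}\Bigl(\sqrt{\frac{k+d\log n}n}\Bigr).
\end{equation}
\end{theorem}

Thus all motifs of bounded root degree with up to $\log n$ vertices are estimated together at the same rate as the degrees alone. A related effect was found by \citet{SW22} for a fixed strictly balanced motif in an Erd\H{o}s--R\'enyi graph, where the logarithm is needed exactly when the root is not isolated.

By Corollary~\ref{cor:ratio}, densities below $\log n/n$ cannot be estimated with small relative error for all graphons. This remains possible when no single vertex accounts for too much of the smallness. For $H\subseteq V$, let $F_H$ be the rooted motif induced by $H\cup\{r\}$, with $t_{F_\emptyset}=1$. When $t_F(u)>0$, set
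\[
\beta_F(u)=\min_{v\in H\subseteq V}\frac{t_{F_H}(u)}{t_{F_{H\setminus\{v\}}}(u)}\in(0,1].
\]

\begin{theorem}[Very small densities]\label{thm:small}
For every graphon $W$, with probability at least $1-\delta$, for all $i\in[n]$ and all $F$ with $1\le k(F)\le n-1$ and $t_F(U_i)>0$,
\[
\theta:=\sqrt{\frac{k(F)\,|E(F)|\,\eps}{\beta_F(U_i)}}\le c
\qquad\Longrightarrow\qquad
\Bigl|\frac{\widehat t_i(F)}{t_F(U_i)}-1\Bigr|\le C\theta.
\]
\end{theorem}

If $W\ge\rho>0$ and the non-root vertices have degree at most $\Delta$, then $\beta_F\ge\rho^\Delta$ and $|E(F)|\le\Delta k(F)$. For fixed $\rho$ and $\Delta$, the relative error then vanishes uniformly up to size $o(\sqrt{n/\log n})$, although the densities may be exponentially small in $k(F)$. The proof is related to counting through common neighbourhoods in pseudorandom graphs \citep{KRS04}.

Finally, we can compare nodes without selecting any family. Define
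\[
D_W(u,v)=\sup_{k(F)\ge1}\frac{|t_F(u)-t_F(v)|}{\sqrt{k(F)}},
\qquad
\widehat D(i,j)=\max_{1\le k(F)\le n-1}\frac{|\widehat t_i(F)-\widehat t_j(F)|}{\sqrt{k(F)}}.
\]
The distance $D_W(u,v)$ vanishes exactly when $\Phi_W(u)=\Phi_W(v)$.

\begin{corollary}[Consistency of the full signature distance]\label{cor:dist}
For every graphon $W$, with probability at least $1-\delta$,
\[
\max_{i,j}\bigl|\widehat D(i,j)-D_W(U_i,U_j)\bigr|\le C\sqrt\eps.
\]
\end{corollary}

\section{Lower bounds in stochastic block models}\label{sec:lower}

We now show that other estimators cannot do better. An estimator is any function $(\widetilde t_i)_{i\le n}$ of $A$.

\begin{proposition}\label{prop:lower}
Let $n\ge16$ and $1\le s\le n-1$.
\begin{enumerate}
\item[(i)] Let $F$ be the star with $s$ leaves, rooted at its centre, and let $\rho\in(0,1)$. There is a two-block graphon with $\rho(1-\frac1{2s})\le W\le\rho$ under which every estimator satisfies, with probability at least $1/6$,
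\[
\max_i|\widetilde t_i-t_F(U_i)|\ge\frac{\rho^s}{16}\min\Bigl\{1,\ s\sqrt{\frac{(1-\rho)\log n}{\rho n}}\Bigr\}.
\]
\item[(ii)] Let $F$ be the path with $s$ edges, rooted at an end. For every estimator there is a two-block graphon under which $|\widetilde t_1-t_F(U_1)|\ge\frac1{32}\sqrt{s/n}$ with probability at least $1/4$.
\end{enumerate}
\end{proposition}

To compare with Theorem~\ref{thm:main}, fix $k\le n-1$ and $0<z\le1/2$. Apply (i) with $(s,\rho)=(1,z)$ and with $(s,\rho)=(k,z^{1/k})$. In both cases $z/2\le t_F\le z$ everywhere. Since $z^{-1/k}-1\ge\log(1/z)/k\ge\ell(z)/(3k)$, the larger of the two lower bounds is at least
\begin{equation}\label{eq:lower}
c\,\min\Bigl\{z,\ \sqrt{z\bigl(1+kz\ell(z)\bigr)\frac{\log n}n}\Bigr\}.
\end{equation}
For fixed $\delta$, the bound \eqref{eq:main} is therefore optimal up to a constant at every size and every density level at which it improves on the trivial bound $z$.

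Next, (i) with $(s,\rho)=(d,2^{-1/d})$ and (ii) with $s=k$ show that the minimax rate in \eqref{eq:rate} is $\min\{1,\sqrt{(k+d\log n)/n}\}$. In particular, $\mathcal F_{k,d}$ can be estimated with vanishing absolute error, uniformly over graphons, if and only if $k+d\log n=o(n)$.

Finally, the stars in (i) have $\rho/2\le\beta_F\le\rho$. For $\rho\le1/2$, they attain the order of the relative error in Theorem~\ref{thm:small}.

\section{Discussion}

In the worst case over graphons, estimating every motif of a given size and density is no harder than estimating a single star. A user of rooted signatures may therefore enlarge the motif family, or select it from the data, without a multiplicity correction in the coordinatewise bounds.

Our optimality statements are minimax and hold up to absolute constants. For a particular graphon and motif, sharper bounds may hold, as the results of \citet{S90} and \citet{SW22} show for sparse Erd\H{o}s--R\'enyi graphs. We do not know whether the last term in Theorem~\ref{thm:root} needs the full factor $\ell(z)$; this does not affect \eqref{eq:rate}. The results also leave aside the computational cost of counting large motifs.

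\appendix
\section{Proofs of theoretical results}

\subsection{Proof of Proposition~\ref{prop:rank}}

Let $T_W$ be the integral operator with kernel $W$. Choose versions of the eigenfunctions such that $\phi_j=\lambda_j^{-1}T_W\phi_j$ everywhere. On the given set of full measure, the bounded Borel function $\phi_j$ is constant on the fibres of $\Phi_W$. By Lusin's separation theorem, it is a Borel function of $\Phi_W$ there. It is thus an $L^2$ limit of polynomials in the bounded coordinates $t_F$.

A product of rooted densities is the density of the motifs glued at their roots. Hence $\phi_j$ lies in the closure of the linear span $\mathcal A$ of the $t_F$, and $\lambda_j\phi_j$ lies in the closure of $T_W\mathcal A$. The space $T_W\mathcal A$ is finite-dimensional, so it equals the span of $\phi_1,\dots,\phi_m$.

Finally, $T_Wt_F=t_{F^+}$, where $F^+$ is obtained by attaching a new root to the old one by a single edge. Choosing a basis among the functions $t_{F^+}$ gives the result. \qed

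\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $k=k(F)>n/8$ or $k\eps>1$, then $k\eps\ge(\log2)/8$. In that case \eqref{eq:main} follows from $|\widehat t_i(F)-t_F(U_i)|\le z$. We may thus assume $k\le n/8$, which forces $n\ge8$ and $\eps\ge2/n$. The condition $k\eps\le1$ is used only at the end.

\paragraph{Step 1: Interpolation.}
Extend the graphon sample to the node set $\{1,2,\dots\}$. Write $\E_*$ and $\PP_*$ for expectation and probability given $(U_j,A_{jl})_{j,l\le n}$. Fix $i$, $F$ and $\tau\in[0,1]$, and identify $V$ with $[k]$. Make the following choices independently of the graph.
\begin{itemize}
\item Put each $v\in V$ in a set $S$, independently with probability $\tau$.
\item Draw the $2|S|$ nodes $X_v,X'_v$, $v\in S$, uniformly without replacement from $[n]\setminus\{i\}$.
\item For each $v\notin S$, let $(X_v,X_v')$ be the nodes $n+2v-1$ and $n+2v$ in an independent uniform order.
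\end{itemize}
Set $X_r=i$. Exchanging $X_v$ and $X'_v$ for any $v$ preserves the joint law. Call an edge $ab$ of $F$ \emph{missing} if $A_{X_aX_b}=0$, and let $f$ be the indicator that no edge is missing. Then $Z=Z(\tau)=\E_*f$ is a polynomial in $\tau$, with
\[
Z(0)=t_F(U_i),\qquad Z(1)=\widehat t_i(F).
\]

For $v\in V$, let $R_v$ be the indicator that no edge avoiding $v$ is missing. Writing $\sim$ for adjacency in $F$, put
\[
B_v=\prod_{w\sim v}A_{X_vX_w},\qquad B'_v=\prod_{w\sim v}A_{X'_vX_w},
\]
so that $f=R_vB_v$. Let $P_v$ be the set of nodes in $[n]\setminus\{i\}$ other than the $X_w,X'_w$ with $w\in V\setminus\{v\}$. Then $|P_v|\ge n/2$. Define
\[
\widehat p_v=\frac1{|P_v|}\sum_{j\in P_v}\prod_{w\sim v}A_{jX_w},
\qquad
p_v=\int_0^1\prod_{w\sim v}W(y,U_{X_w})\,dy.
\]
Let $\pi_v=\widehat p_v$ if $v\in S$, and $\pi_v=p_v$ otherwise.

Let $\mathcal H_v$ be the $\sigma$-field generated by $S\setminus\{v\}$, the pairs $(X_w,X'_w)$ with $w\ne v$, and all latent variables and edges not involving the nodes $n+2v-1$ and $n+2v$. The variables $R_v,\widehat p_v,p_v$ are $\mathcal H_v$-measurable, and the event $\{v\in S\}$ is independent of $\mathcal H_v$. Condition on $\mathcal H_v$ and $S$. If $v\in S$, then $X_v,X'_v$ are drawn without replacement from $P_v$. If $v\notin S$, then $B_v,B'_v$ are independent Bernoulli$(p_v)$ variables. In both cases,
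\begin{equation}\label{eq:cond}
\E[B_v\mid\mathcal H_v,S]=\pi_v,
\qquad
\E[B_v(1-B'_v)\mid\mathcal H_v,S]\ge\pi_v(1-\pi_v).
\end{equation}
Differentiating the weights $\tau^{|S|}(1-\tau)^{k-|S|}$, as in the Margulis--Russo formula, gives
\begin{equation}\label{eq:russo}
Z'(\tau)=\sum_{v\in V}\bigl(\E_*[f\mid v\in S]-\E_*[f\mid v\notin S]\bigr)
=\sum_{v\in V}\E_*\bigl[R_v(\widehat p_v-p_v)\bigr].
\end{equation}

\paragraph{Step 2: Three sums that do not grow with the motif.}
Parts (a) and (b) of the next lemma adapt sensitivity bounds for formulas in conjunctive normal form \citep{B97,PPZ99,ST13}. The proof of (b) is the random-order argument of \citet{PPZ99}. Part (c) is what gives the term $\sqrt{\eps z}$ without an extra logarithm.

\begin{lemma}\label{lem:inf}
For every $\tau\in[0,1]$,
\begin{enumerate}
\item[(a)] $\sum_v\E_*[R_v(1-\pi_v)]\le2$;
\item[(b)] $\sum_v\E_*[R_v\pi_v(1-\pi_v)]\le3Z\log(1/Z)$;
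\item[(c)] $\sum_v\E_*[R_v\sqrt{\pi_v}\,(1-\pi_v)]\le6\sqrt Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $R_v(1-B_v)=1$ exactly when some edge is missing and every missing edge contains $v$. This holds for at most two vertices. Now apply \eqref{eq:cond}.

(b) Call $v$ \emph{critical} if $f=1$ and $B'_v=0$, and let $Y$ be the number of critical vertices. For each critical $v$, choose a neighbour $\sigma(v)$, possibly the root, with $A_{X'_vX_{\sigma(v)}}=0$.

Condition on the extended graph, on $S$, and on the unordered pairs $\{X_v,X'_v\}$. Then $(X_v)_{v\in V}$ is uniform over $2^k$ selections. Consider the following procedure. Place the root at $i$, and visit $V$ in uniformly random order. At $v$, choose uniformly among those of its two nodes that create no missing edge with the vertices already placed. Stop if there is none.

Fix a selection with $f=1$. While the procedure follows this selection, the choice at a critical vertex $v$ is forced if $\sigma(v)$ has already been placed. Each $\sigma(v)$ precedes $v$ with probability at least $1/2$. By Jensen's inequality, the procedure outputs the selection with probability at least $2^{-k+Y/2}$. These probabilities sum to at most one, so $\E_*[f2^{Y/2}]\le1$.

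If $Z>0$, Jensen's inequality under the density $f/Z$ gives
\[
\E_*[fY]\le2Z\log_2(1/Z)\le3Z\log(1/Z).
\]
If $Z=0$, the left side vanishes. Since $fY=\sum_vR_vB_v(1-B'_v)$, part (b) follows from \eqref{eq:cond}.

(c) Let $Y_v$ be the number of $w\in V\setminus\{v\}$ that have a neighbour $a\ne v$ with $A_{X'_wX_a}=0$. This variable is $\mathcal H_v$-measurable. By the Cauchy--Schwarz inequality, it is enough to prove
\begin{equation}\label{eq:two}
\sum_v\E_*\frac{R_v\pi_v(1-\pi_v)}{1+Y_v}\le3Z,
\qquad
\sum_v\E_*\bigl[R_v(1-\pi_v)(1+Y_v)\bigr]\le12.
\end{equation}

Suppose that $f=1$, and let $n_v$ be the number of critical $w$ with $\sigma(w)=v$. For critical $v$, we have $1+Y_v\ge Y-n_v$. Since $\sum_vn_v\le Y$, at most one vertex has $n_v>Y/2$. Every other critical vertex satisfies $1/(1+Y_v)\le2/Y$. Therefore
\[
\sum_v\frac{R_vB_v(1-B'_v)}{1+Y_v}\le3f,
\]
and \eqref{eq:cond} gives the first inequality in \eqref{eq:two}.

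For the second, by (a) and \eqref{eq:cond} it is enough to show that $\sum_{v\ne w}\PP_*(E_{vw})\le10$. Here $E_{vw}$ is the event that $R_v(1-B_v)=1$ and $w$ is counted by $Y_v$. Split this event according to whether $vw$ is the only missing edge. That case occurs for at most two ordered pairs $(v,w)$ in any outcome, so it contributes at most $2$.

In the other case, an edge $vb$ with $b\ne w$ is missing. Exchange $X_w$ and $X'_w$, which preserves probabilities. Afterwards $vb$ is still missing, some edge $wa$ with $a\ne v$ is missing, and every missing edge meets $\{v,w\}$. Thus $\{v,w\}$ is an inclusion-minimal vertex cover of the missing edges. A graph has at most four minimal vertex covers of size two. Indeed, such a cover contains one of the two ends of a fixed edge, and then one of the two ends of a fixed edge not yet covered. This case thus contributes at most $8$, which proves \eqref{eq:two}.
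\end{proof}

\paragraph{Step 3: One event for all motifs.}
For $a,b\in[0,1]$, let
\[
h(a,b)^2=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2.
\]
The Kullback--Leibler divergence between two Bernoulli laws is at least $h^2$. Hence Chernoff's bound \citep[Theorem 1]{H63} gives
\begin{equation}\label{eq:chernoff}
\PP\bigl(h(\widehat p,p)>y\bigr)\le2e^{-my^2}\qquad\text{if }m\widehat p\sim\mathrm{Bin}(m,p).
\end{equation}
We also use $|a-b|\le|\sqrt a-\sqrt b|\,(2\sqrt a+|\sqrt a-\sqrt b|)$ and its symmetric versions. With $h=h(a,b)$ and either choice $\pi\in\{a,b\}$, they give
\begin{equation}\label{eq:hell}
|a-b|\le2h\sqrt{\min\{\pi,1-\pi\}}+h^2.
\end{equation}

Set $\eta=4\sqrt\eps$ and $h_v=h(\widehat p_v,p_v)$. Condition only on the choices of Step 1 and on the latent variables of the nodes outside $P_v$. Then $|P_v|\widehat p_v\sim\mathrm{Bin}(|P_v|,p_v)$. For each value of $S$, the random variable $\PP_*(h_v>\eta\mid S)$ therefore has mean at most $2(\delta/n)^8$.

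By symmetry, this random variable depends on $(i,F,v,S)$ only through five parameters: the node $i$, the number $|S\setminus\{v\}|$, the numbers of neighbours of $v$ in $S$ and in $V\setminus S$, and whether $v\sim r$. Over all motifs there are thus at most $2n^4$ distinct such variables. By Markov's inequality, all of them are at most $n^{-2}$ outside an event of probability $4n^6(\delta/n)^8\le\delta/2$. We obtain an event $\mathcal E$, of probability at least $1-\delta/2$, on which
\begin{equation}\label{eq:event}
\sum_{v\in V}\PP_*(h_v>\eta)\le k/n^2\le\eps
\end{equation}
for all $i$, all $\tau$, and all $F$ with $k(F)\le n/8$.

\paragraph{Step 4: A differential inequality.}
Work on $\mathcal E$. Let $T\subseteq V$ and $s$ satisfy $|T|\le s\le1/\eps$. We bound \eqref{eq:russo} in three parts.

The outcomes with $h_v>\eta$ contribute at most $\eps$, by \eqref{eq:event}.

If $h_v\le\eta$ and $\pi_v\le1/2$, then \eqref{eq:hell} gives $|\widehat p_v-p_v|\le2(1-\pi_v)(2\eta\sqrt{\pi_v}+\eta^2)$. By Lemma~\ref{lem:inf}(a) and (c), these outcomes contribute at most $24\eta\sqrt Z+4\eta^2$.

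If $h_v\le\eta$ and $\pi_v>1/2$, then $|\widehat p_v-p_v|\le2\pi_v(2\eta\sqrt{1-\pi_v}+\eta^2)$. We use this for $v\in T$. Since $\E_*[R_v\pi_v]=Z$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:inf}(b) bound the contribution of $T$ by
\[
4\eta\sqrt{sZ}\,\sqrt{3Z\log(1/Z)}+2\eta^2sZ.
\]
For $v\notin T$, we only use $1\le2\pi_v$.

Put
\[
\omega_s(y)=\sqrt{\eps y\bigl(1+sy\ell(y)\bigr)}+\eps.
\]
This function is positive, continuous and increasing on $[0,1]$. As $s\eps\le1$, we have shown that
\begin{equation}\label{eq:ode}
|Z'(\tau)|\le C\omega_s(Z)+2\sum_{v\in V\setminus T}\E_*\bigl[R_v\pi_v|\widehat p_v-p_v|\bigr].
\end{equation}
For any positive, continuous and increasing $\omega$, and $z=\max\{Z(0),Z(1)\}$,
\begin{equation}\label{eq:integrate}
\frac{|Z(1)-Z(0)|}{\omega(z)}\le\Bigl|\int_{Z(0)}^{Z(1)}\frac{dy}{\omega(y)}\Bigr|\le\int_0^1\frac{|Z'(\tau)|}{\omega(Z(\tau))}\,d\tau.
\end{equation}
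Taking $T=V$ and $s=k$ yields $|Z(1)-Z(0)|\le C\omega_k(z)$. The additive term $\eps$ in $\omega_k$ can be dropped. Indeed, $\eps\le\sqrt{\eps z}$ if $z\ge\eps$, and otherwise $|Z(1)-Z(0)|\le z\le\sqrt{\eps z}$. This proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:root}}

Let $x=\log(e/\delta)$ and $\lambda=\sqrt{kx/n}$. We may assume $k\le n/8$, $d\eps\le1$ and $\lambda\le1/2$, since otherwise the trivial bound $z$ suffices. Adding isolated vertices changes neither density, so we may also assume $k(F)=k$. We apply \eqref{eq:ode} with $s=d$ and with $T$ the set of neighbours of the root. It remains to control the other vertices by a quantity that depends on neither $i$ nor $F$.

Fix $v\in V\setminus T$, and list $V\setminus\{v\}$ as $w_1,\dots,w_{k-1}$ with the neighbours of $v$ first. Let $P$ be the set of nodes in $[n]$ other than the $X_{w_l},X'_{w_l}$, and let $m=|P|\ge n/2$. For $0\le l\le k-1$, define
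\[
\widehat q_l=1-\frac1m\sum_{j\in P}\prod_{a\le l}A_{jX_{w_a}},
\qquad
q_l=1-\int_0^1\prod_{a\le l}W(y,U_{X_{w_a}})\,dy,
\]
and set
\[
M_v=\max_{0\le l\le k-1}\bigl(|\widehat q_l-q_l|-\lambda q_l\bigr)\ge0.
\]
We have $P=P_v\cup\{i\}$, and deleting one node changes an average by at most $1/m$. Taking $l=\deg(v)$ therefore gives $|\widehat p_v-p_v|\le\lambda(1-p_v)+M_v+2/n$. Since $1-p_v\le1-\pi_v+|\widehat p_v-p_v|$ and $\lambda\le1/2$,
\begin{equation}\label{eq:linear}
|\widehat p_v-p_v|\le2\lambda(1-\pi_v)+2M_v+4/n.
\end{equation}

Now modify Step 1 by drawing the observed nodes from all of $[n]$, and mark the resulting expectations by a superscript $0$. By symmetry, the random function
\[
\Psi(\tau)=\E^0_*\,e^{n\lambda M_v/4}\ge1
\]
does not depend on $i$, $F$ or $v$. We claim that $\E\Psi(\tau)\le5$.

To see this, condition only on the chosen nodes and on the latent variables of the $X_{w_l}$. For $j\in P$, record the first $l$ with $A_{jX_{w_l}}=0$, or $\infty$ if there is none. These indices are independent, with distribution function $(q_l)$ and empirical distribution function $(\widehat q_l)$. Extend them to an infinite i.i.d.\ sequence, and let $\nu$ be an independent Poisson variable with mean $m$. Let $N_l$ count the indices at most $l$ among the first $\nu$. The process $(N_l)$ has independent Poisson increments, so
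\[
\exp\bigl\{\vartheta N_l-mq_l(e^\vartheta-1)\bigr\}
\]
is a martingale with mean one. Take $\vartheta=\pm\lambda$ and use $e^\vartheta-1\le\vartheta+\vartheta^2$. For either sign and $y>0$, Doob's maximal inequality gives
\[
\PP\bigl(\exists\,l:\ \pm(N_l/m-q_l)>\lambda q_l+y\bigr)\le e^{-m\lambda y}.
\]
On $\{\nu\ge m\}$ we have $N_l\ge m\widehat q_l$ for all $l$, and on $\{\nu\le m\}$ the reverse inequalities hold. Each event is independent of the sample. Each has probability at least $1/2$, because an integer mean of a Poisson law is a median. Hence $\PP^0(M_v>y)\le4e^{-n\lambda y/2}$, and
\[
\E\Psi(\tau)\le1+4\int_0^\infty e^{a}e^{-2a}\,da=5.
\]
By Markov's and Jensen's inequalities, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:psi}
\int_0^1\log\Psi(\tau)\,d\tau\le\log(10/\delta)\le3x.
\end{equation}

We return to the original sampling scheme. Given $S$, the law of $(X_w,X'_w)_{w\in V\setminus\{v\}}$ is the modified law conditioned on avoiding $i$. That event has probability at least $1-2k/n\ge1/2$, so $\E_*e^{n\lambda M_v/4}\le2\Psi(\tau)$. The variable $M_v$ is $\mathcal H_v$-measurable. By \eqref{eq:cond} and Jensen's inequality under the density $f/Z$,
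\[
\E_*[R_v\pi_vM_v]=\E_*[fM_v]\le\frac{4Z}{n\lambda}\log\frac{2\Psi(\tau)}Z,
\]
where both sides are zero if $Z=0$. Combine this with \eqref{eq:linear}, Lemma~\ref{lem:inf}(b), and the relations $k/(n\lambda)=\lambda/x$ and $k/n\le\lambda$. We get
\[
\sum_{v\in V\setminus T}\E_*\bigl[R_v\pi_v|\widehat p_v-p_v|\bigr]\le C\lambda Z\ell(Z)\Bigl(1+\frac{\log\Psi(\tau)}x\Bigr).
\]
Let $\omega(y)=\omega_d(y)+\lambda y\ell(y)$. When $\mathcal E$ and \eqref{eq:psi} both hold, \eqref{eq:ode} and \eqref{eq:integrate} give $|Z(1)-Z(0)|\le C\omega(z)$ for all $i$ and $F$. The additive term $\eps$ is dropped as before. Finally, \eqref{eq:rate} follows from $z\le z\ell(z)\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:small}}

We may assume that $F$ has an edge. If $c$ is small, then $\theta\le c$ implies $k\le n/8$ and $\beta:=\beta_F(U_i)\ge\eps\ge2/n$. We use the construction of Appendix~\ref{app:main} with a deterministic set $S$. For $H\subseteq V$, let $f_H$ be the indicator that no edge of $F_H$ is missing. Put $Z_S(H)=\E_*f_H$ and $t(H)=t_{F_H}(U_i)$. Then $Z_\emptyset(H)=t(H)$ and $Z_V(V)=\widehat t_i(F)$.

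We add the vertices to $S$ one at a time, and show by induction that
\begin{equation}\label{eq:induct}
Z_S(H)\le2t(H)\qquad\text{for all }H\subseteq V.
\end{equation}
Suppose that this holds for $S$, and let $v\notin S$. Adding $v$ changes $Z_S(H)$ only if $v\in H$ and the set $N$ of its neighbours in $F_H$ has size $s\ge1$. Define $\widehat p$ and $p$ like $\widehat p_v$ and $p_v$, with products over $N$. Then
\[
Z_{S\cup\{v\}}(H)=\E_*[f_{H\setminus\{v\}}\,\widehat p\,],
\qquad
Z_S(H)=\E_*[f_{H\setminus\{v\}}\,p].
\]
Let $\bar p$ be the average that defines $\widehat p$, taken instead over $[n]\setminus(\{i\}\cup\{X_w:w\in N\})$. This adds at most $2k$ nodes, so $|\bar p-\widehat p|\le4k/n$.

Let $\mathcal B=\{h(\bar p,p)^2>18s\eps\}$. By \eqref{eq:chernoff}, $\PP_*(\mathcal B)$ has mean at most $2(\delta/n)^{9s}$. It depends only on $i$, $s$, $|N\cap S|$, and whether $r\in N$. There are at most $2n^3$ choices of these parameters. By Markov's inequality, outside an event of probability $4\delta/n^2\le\delta$, we have $\PP_*(\mathcal B)\le n^{-4s}$ for all of them. We assume this from now on.

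Put $H'=H\setminus(N\cup\{v\})$. The variables $f_{H'}$ and $\mathbf 1_{\mathcal B}$ involve disjoint sets of nodes beyond $n$. Under $\PP_*$, they are therefore independent given the choices of Step 1. Their conditional means are functions of $(X_w)_{w\in H'\cap S}$ and $(X_w)_{w\in N\cap S}$, respectively. The joint law of these two tuples is at most $2^s$ times the product of their laws, since at least $n/2$ nodes remain available at each draw. By \eqref{eq:induct} and the definition of $\beta$,
\[
\E_*[f_{H\setminus\{v\}}\mathbf 1_{\mathcal B}]
\le\E_*[f_{H'}\mathbf 1_{\mathcal B}]
\le2^sZ_S(H')\,n^{-4s}
\le(2/\beta)^{s+1}n^{-4s}\,t(H)
\le\frac{t(H)}{n^2}.
\]

Outside $\mathcal B$, \eqref{eq:hell} gives $|\widehat p-p|\le C(\sqrt{s\eps p}+ks\eps)$. Moreover, $Z_S(H\setminus\{v\})\le2t(H)/\beta$, and the Cauchy--Schwarz inequality gives
\[
\E_*[f_{H\setminus\{v\}}\sqrt p\,]\le\sqrt{Z_S(H\setminus\{v\})\,Z_S(H)}\le2t(H)/\sqrt\beta.
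\]
Since $s\le\deg(v)$, we obtain for every $H$
\[
\frac{|Z_{S\cup\{v\}}(H)-Z_S(H)|}{t(H)}\le C\Bigl(\sqrt{\frac{\deg(v)\,\eps}\beta}+\frac{k\deg(v)\,\eps}\beta\Bigr).
\]
The sum of the right side over $v\in V$ is at most $C(\theta+\theta^2)$, which is less than one if $c$ is small. Summing over the steps made so far therefore proves \eqref{eq:induct} for $S\cup\{v\}$. Summing over all steps with $H=V$ proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

We use the fact that the Kullback--Leibler divergence of Bernoulli$(a)$ from Bernoulli$(b)$ is at most $(a-b)^2/(b(1-b))$.

(i) Let
\[
\gamma=\min\Bigl\{\frac\rho{2s},\ \frac12\sqrt{\frac{\rho(1-\rho)\log n}n}\Bigr\}.
\]
Set $W(u,v)=\rho-\gamma$ if $\min\{u,v\}\le1/n$, and $W(u,v)=\rho$ otherwise. Then $t_F$ equals $(\rho-\gamma)^s$ on $[0,1/n]$ and $(\rho-\gamma/n)^s$ elsewhere. The gap $g$ between these values satisfies
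\[
g\ge s(\rho-\gamma)^{s-1}\gamma(1-1/n)\ge s\rho^{s-1}\gamma/4,
\]
so $g/2$ is at least the claimed bound.

With probability $(1-1/n)^{n-1}\ge1/e$, exactly one node $J$ has its position in $[0,1/n]$. Condition on this event. Then $J$ is uniform on $[n]$. Given $J$, the divergence of the law of $A$ from the Erd\H{o}s--R\'enyi law with parameter $\rho$ is at most $n\gamma^2/(\rho(1-\rho))\le\frac14\log n$. By Fano's inequality, any guess of $J$ is wrong with probability at least $\frac34-\log2/\log n\ge\frac12$.

If all errors of an estimator are less than $g/2$, then $J$ is the unique minimizer of $\widetilde t_i$. The maximal error is thus at least $g/2$ with probability at least $1/(2e)>1/6$.

(ii) Let $\alpha_0=1/(4s)$ and $\alpha_1=\alpha_0+1/(8\sqrt{sn})\le1/(2s)$. For $a\in\{0,1\}$, let $W_a$ be the indicator of $[0,1-\alpha_a]^2$, and let $b_j=\mathbf 1\{U_j\le1-\alpha_a\}$. In both models $A_{jl}=b_jb_l$ for $j\ne l$. Under $W_a$, we have $t_F(U_1)=b_1\kappa_a$ with $\kappa_a=(1-\alpha_a)^s$, and
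\[
\kappa_0-\kappa_1\ge\frac s2(\alpha_1-\alpha_0)=\frac1{16}\sqrt{s/n}.
\]
Let $Q_a$ be the law of $(b_j)_{j\le n}$ under $W_a$. The divergence of $Q_1$ from $Q_0$ is at most $1/12$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $E_a$ be the event that $b_1=1$ and $|\widetilde t_1-\kappa_a|\ge(\kappa_0-\kappa_1)/2$. Since $E_0\cup E_1=\{b_1=1\}$,
\[
Q_0(E_0)+Q_1(E_1)\ge Q_0(b_1=1)-\tfrac14\ge\tfrac12.
\]
One of the two probabilities is thus at least $1/4$. \qed

\subsection{Proofs of Corollaries~\ref{cor:ratio} and~\ref{cor:dist}}

For Corollary~\ref{cor:ratio}, apply Theorem~\ref{thm:main} with $\delta=1/n$. Whenever $k(F)\le k_n$ and $t_F(U_i)\ge z_n$, we have $z\ge z_n$, so
\[
\frac{|\widehat t_i(F)-t_F(U_i)|}z\le C\sqrt{\eps\bigl(z_n^{-1}+k_n\ell(z_n)\bigr)}.
\]
Under \eqref{eq:threshold}, the right side tends to zero. Once it is at most $1/2$, we have $z\le2t_F(U_i)$, and the convergence follows. If \eqref{eq:threshold} fails, apply \eqref{eq:lower} with $k=k_n$ and $z=2z_n$. The stars used there have densities in $[z_n,2z_n]$. Along a subsequence, every estimator then has relative error bounded away from zero with probability at least $1/6$.

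For Corollary~\ref{cor:dist}, Theorem~\ref{thm:main} shows that each term defining $\widehat D(i,j)$ is within $C\sqrt\eps$ of the corresponding term defining $D_W(U_i,U_j)$. The remaining terms of $D_W$ have $k(F)\ge n$, so they are at most $n^{-1/2}\le C\sqrt\eps$. \qed

\end{document}
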